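# COMPRESSION OF STATES AND PRICES IN MULTISTAGE STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the control format for multistage stochastic programming, decisions at the nodes of a finite scenario tree interact only through linear dynamics of state vectors and price vectors. We ask how many components these vectors need if the problem is to be reproduced to a given accuracy, uniformly over convex costs with bounded primal and dual control sets. On a tree of depth $N$, the least error attainable by linear dynamics with $k_i$ components at node $i$ is characterized within the factor $\nu=\lceil\log_2(N+1)\rceil$ by matrix inequalities and an eigenvalue count at each node. Finding that error exactly is NP-hard even for two stages. However, one semidefinite program and one backward sweep yield dynamics with at most $2k_i$ components whose error is at most $\min\{9\max_i k_i+4,\ \sqrt2\,\nu\}$ times as large. This factor is independent of the branching, the probabilities and the original dimensions.

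## 1. Introduction

A multistage stochastic program can be large in two ways. Its scenario tree can have many nodes, and the vector that carries the effect of past decisions from a node to its successors can have many components. Approximation of the tree has an extensive theory [1]. The length of the state vector matters too, since the worst-case bounds for dual dynamic programming are exponential in it [2]. Yet that vector is usually accepted as the modeler wrote it.

The duality scheme of Rockafellar [3] suggests that it need not be. The Lagrangian there consists of one term for each node, containing the costs and constraints of that node, plus a coupling term generated by the dynamics. States moving forward and prices moving backward serve only to evaluate the coupling term. Any other dynamics that nearly reproduce it can be substituted, while the tree, the decisions and the cost functions stay as they are. How many states and prices does each node then need?

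We answer this in terms of quadratic storage functions on the tree. Dynamics with $k_i$ components and error below $\varepsilon$ give rise to a storage function of level $\varepsilon$ that dominates the expected future effect of the state at each node $i$, except in $k_i$ directions. Conversely, any such storage function can be turned into dynamics with $k_i$ components, at a loss that is logarithmic in the number of stages. The resulting error can also be compared with the best possible one by a factor that does not involve the tree at all. A semidefinite relaxation makes the construction computable, at the price of some extra components or a larger factor.

For deterministic time-invariant systems, the corresponding theory is that of Adamjan, Arov and Krein [4] and Glover [5]. It includes the bound on the norm of a system by twice the sum of its Hankel singular values. Hankel-norm approximation was extended to time-varying systems by Dewilde and van der Veen [6]. On a tree with a single scenario, our logarithmic estimate follows from their work and triangular truncation [7].

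The error bounds for balanced truncation of time-varying systems [8], [9] grow with the fluctuation of the singular values over time. The bounds obtained here have no such dependence, and they appear to be new even for a single scenario. For random dynamics, balanced truncation has been analyzed in [10] and [11], with bounds that are not compared with the best attainable error. For Markov jump systems the best error has been described by nonconvex, rank-constrained matrix inequalities [12], to which our necessary condition is closely related. We know of no earlier method for random dynamics that is guaranteed to come within a factor of the optimum depending only on the target dimensions.

Several ideas are borrowed. Storage functions are due to Willems [13]. Approximation through invariant subspaces of outputs goes back to Ball and Helton [14], and a noncommutative version of [4] was given by Popescu [15]. The use of an operator-concave function of a Gramian in §3 was prompted by the Bellman functions of Culiuc and Treil [16]. Relaxing projections and then rounding with extra dimensions is familiar from principal component analysis [17], and the hardness proof is modeled on Peeters [18].

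## 2. Dynamics and Storage Functions

Let $I$ be a finite scenario tree with root $0$. A node $i\ne0$ has predecessor $i_-$, transition probability $\tau_i>0$ and probability $\pi_i=\tau_i\pi_{i_-}$, where $\pi_0=1$. Conditional expectation over the successors $i_+$ of $i$ is written $E_i$ and is taken to be zero at terminal nodes. The subtree consisting of $i$ and its descendants is $I(i)$. The *stage* of a node is its distance from the root, $N\ge1$ is the largest stage, and
$$\nu=\lceil\log_2(N+1)\rceil .$$

Controls $u_i\in\mathbb R^{n_i}$ generate states $x_i\in\mathbb R^{d_i}$ by
$$x_0=0,\qquad x_i=A_ix_{i_-}+B_iu_{i_-}\quad\text{for } i\neq0. \tag{2.1}$$
For lsc proper convex functions $\phi_i$ and $\psi_i$, the problem of [3] is
$$(\mathcal P)\qquad\text{minimize }\ \Phi(u)=\sum_{i\in I}\pi_i\big[p_i\cdot u_i+\phi_i(u_i)+\psi_i(q_i-C_ix_i-D_iu_i)\big].$$
A nonzero initial state can be absorbed in the vectors $q_i$, so we take $d_0=0$. In the dual problem, controls $v_i$ generate prices $y_i\in\mathbb R^{d_i}$ by
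$$y_i=E_i\{A_{i_+}^*y_{i_+}\}+C_i^*v_i. \tag{2.2}$$

By a *system* we mean a family $(A_i,B_i,C_i)$ as above, acting between any finite-dimensional Euclidean spaces. Its *operator* is the mapping $K$ from $u$ to the output $\{C_ix_i\}_{i\in I}$. Controls and outputs carry the inner product $\langle v,s\rangle=\sum_i\pi_i\,v_i\cdot s_i$, and $\|K\|$ is the corresponding operator norm. The Lagrangian of $(\mathcal P)$ is
$$L(u,v)=\sum_{i\in I}\pi_i\big[p_i\cdot u_i+\phi_i(u_i)+q_i\cdot v_i-\psi_i^*(v_i)-v_i\cdot D_iu_i\big]-\langle v,Ku\rangle$$
on $U\times V$, where $U=\prod_i\operatorname{dom}\phi_i$ and $V=\prod_i\operatorname{dom}\psi_i^*$. On $U$ we have $\Phi(u)=\sup_{v\in V}L(u,v)$, and the dual objective on $V$ is $\Psi(v)=\inf_{u\in U}L(u,v)$.

Replacing the system by another, with operator $\hat K$ between the same spaces, gives a problem $(\hat{\mathcal P})$ of the same type, with Lagrangian $\hat L$.

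**Theorem 1** (error over all costs)**.** *Suppose $U$ and $V$ are bounded. Let $\beta=\sup_U\|u\|\cdot\sup_V\|v\|$ and $\varepsilon=\|K-\hat K\|$. Then*
$$|\inf(\mathcal P)-\inf(\hat{\mathcal P})|\le\varepsilon\beta, \tag{2.3}$$
*and every saddle point $(\hat u,\hat v)$ of $\hat L$ satisfies $\Phi(\hat u)-\Psi(\hat v)\le2\varepsilon\beta$. No constant smaller than $\varepsilon$ makes (2.3) valid for all such costs.*

**Proof.** On $U\times V$ we have $|L-\hat L|\le\varepsilon\beta$. The primal objectives therefore differ by at most $\varepsilon\beta$, and so do the dual objectives. This gives both estimates. When $U=\{u\}$ and $V=\{v\}$, the optimal values differ by exactly $|\langle v,(K-\hat K)u\rangle|$, which proves the last assertion. □

For a family $k=\{k_i\}$ of nonnegative integers, the quantity to be studied is thus
$$e(k)=\inf\big\{\|K-\hat K\| : \hat K\text{ is the operator of a system with state dimensions at most }k_i\big\}.$$
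A bar will indicate the maximum over the nodes, as in $\bar k=\max_ik_i$.

For a symmetric matrix $M$, write $M[x]=x\cdot Mx$, and let $n_+(M)$ be the number of its positive eigenvalues. Any two positive semidefinite forms $M$ and $M'$ admit a basis that is orthogonal for both. By the law of inertia, exactly $n_+(M-M')$ vectors $b$ of this basis have $M[b]>M'[b]$.

Let $\mathcal S_i$ be the space of outputs that vanish outside $I(i)$, with the conditional norm
$$\|s\|_i^2=\sum_{j\in I(i)}(\pi_j/\pi_i)\,|s_j|^2 .$$
Let $O_ix\in\mathcal S_i$ be the output on $I(i)$ produced from $x_i=x$ by zero controls. The adjoint of $O_i$ takes dual controls to the price $y_i$ in (2.2). The matrices $Q_i=O_i^*O_i$, which we call the *Gramians* of the system, satisfy
$$Q_i=C_i^*C_i+E_i\{A_{i_+}^*Q_{i_+}A_{i_+}\}. \tag{2.4}$$

A *storage function of level $\gamma\ge0$* is a family $R=\{R_i\}$ of positive semidefinite matrices such that
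$$E_i\{R_{i_+}[A_{i_+}x+B_{i_+}u]\}\le R_i[x]+\gamma^2|u|^2\quad\text{for all } i,\ x,\ u. \tag{2.5}$$
Define
$$\gamma(k)=\inf\big\{\gamma:\text{ some storage function of level }\gamma\text{ has }n_+(Q_i-R_i)\le k_i\text{ for all }i\big\}.$$

One storage function is explicit. States that no control can produce may be deleted, and we assume this has been done in the system of $(\mathcal P)$. The matrices $P_i=A_iP_{i_-}A_i^*+B_iB_i^*$ are then positive definite. The value $P_i^{-1}[x]$ is the least sum of $|u_j|^2$, over the ancestors $j$ of $i$, that produces $x_i=x$. Hence $\{\gamma^2P_i^{-1}\}$ is a storage function of level $\gamma$.

The square roots $\sigma_1(i)\ge\sigma_2(i)\ge\cdots$ of the eigenvalues of $P_iQ_i$, continued by zeros, are the *singular values at node $i$*. Exactly $n_+(Q_i-\gamma^2P_i^{-1})$ of them exceed $\gamma$.

**Lemma 1** (sources of storage functions)**.**

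(a) *Any system with $\|K\|<\varepsilon$ has a storage function of level $\varepsilon$ with $R_i\succeq Q_i$.*

(b) *Let two systems with states $x_i$ and $x_i'$ be driven by the same controls, and let $\Gamma$ be a storage function for their joint dynamics. Then $R_i[x]=\min_{x'}\Gamma_i[x,x']$ defines a storage function of the same level for the first system. The form $\Gamma_i[x,0]-R_i[x]$ has rank at most the dimension of $x'_i$.*

**Proof.** For (a), let $R_i[x]$ be the maximum of $\|s\|_i^2-\varepsilon^2\|u\|_i^2$ over controls on $I(i)$, where $s$ is the output on $I(i)$ starting from $x_i=x$. The maximand is a quadratic form in $(x,u)$ that is negative definite in $u$ when $x=0$. Hence $R_i$ is a finite quadratic form. Taking $u=0$ gives $R_i\succeq Q_i$. Fixing $u_i$ and maximizing over the later controls gives (2.5).

For (b), apply (2.5) for $\Gamma$ at a pair $(x,x')$ attaining the minimum, and use $R_{i_+}\le\Gamma_{i_+}$ on the left. In terms of the blocks of $\Gamma_i$, the stated difference has matrix $\Gamma_{12}\Gamma_{22}^\dagger\Gamma_{21}$, where $\dagger$ denotes the pseudoinverse. This gives the rank bound. □

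**Theorem 2** (necessary dimensions)**.** *One always has $\gamma(k)\le e(k)$. If the tree has a single scenario, then $\gamma(k)=\max_i\sigma_{k_i+1}(i)$.*

**Proof.** Let $K'$ be the operator of a system with dimensions at most $k_i$, and let $\varepsilon>\|K-K'\|$. Apply Lemma 1(a) to the joint system with output $C_ix_i-C_i'x_i'$. It gives a storage function $\Gamma$ of level $\varepsilon$ with
$$\Gamma_i[x,x']\ge\|O_ix-O_i'x'\|_i^2. \tag{2.6}$$
In particular $Q_i[x]\le\Gamma_i[x,0]$. The storage function of Lemma 1(b) therefore has $n_+(Q_i-R_i)\le k_i$, and $\gamma(k)\le\varepsilon$.

With a single scenario, summing (2.5) shows that every storage function of level $\gamma$ satisfies $R_i\preceq\gamma^2P_i^{-1}$. The explicit choice is then the best one, and the formula follows. □

The formula fails once the tree branches. Take $n$ equally likely successors of the root, with $u_0\in\mathbb R^n$, and let the output at the $i$th successor be $\sqrt n$ times the $i$th component of $u_0$. Then $\sigma_1(i)=\sqrt n$ at every successor, although discarding all the states costs only $\|K\|=1$.

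## 3. Bounds on the Coupling

The converse of Theorem 2 requires estimates of an operator by information at individual nodes. They rest on an inequality for matrix square roots.

**Lemma 2** (square roots)**.**

(a) *If $X,Y\succeq0$ and $X^2\succeq Y^2$, then $X\succeq Y$ and*
$$X^2-Y^2\preceq(\operatorname{tr}X+\operatorname{tr}Y)(X-Y).$$

(b) *Let $M\succeq0$ act on pairs $(x,u)$. In block notation, let $X=M^{1/2}$ and $Y=M_{11}^{1/2}$. Then $X_{11}\preceq Y$ and*
$$X[x,u]\le Y[x]+\big(\operatorname{tr}Y+\operatorname{tr}X_{11}+\|X_{22}\|\big)|u|^2 .$$

**Proof.** In (a) we may assume by continuity that $X^2-Y^2$ is positive definite. With $Z=X-Y$ we have $X^2-Y^2=XZ+ZY$. An eigenvector $z$ of $Z$ with eigenvalue $\mu$ gives $0<(X^2-Y^2)[z]=\mu(X+Y)[z]$, so $Z$ is positive definite. The positive definite matrix $Z^{-1/2}(X^2-Y^2)Z^{-1/2}$ has trace
$$\operatorname{tr}(Z^{-1}XZ)+\operatorname{tr}Y=\operatorname{tr}X+\operatorname{tr}Y.$$
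This bounds its largest eigenvalue and proves (a).

In (b) we have $Y^2=X_{11}^2+X_{12}X_{12}^*$. With $\kappa=\operatorname{tr}Y+\operatorname{tr}X_{11}$, part (a) gives $X_{11}\preceq Y$ and $|X_{12}^*x|^2\le\kappa(Y-X_{11})[x]$. Hence $2x\cdot X_{12}u\le(Y-X_{11})[x]+\kappa|u|^2$. Now add $X_{11}[x]+X_{22}[u]$ to both sides. □

**Theorem 3** (norm of a system)**.**

(a) *If a system with dimensions $d_i$ has a storage function of level $\gamma$ with $R_i\succeq Q_i$ for all $i$, then*
$$\|K\|\le\gamma\min\{\nu,\ 2\bar d+\tfrac12\}.$$

(b) *For any system from which unreachable states have been deleted,*
$$\|K\|\le2\max_{i\in I}\sum_m\sigma_m(i).$$

**Proof.** Summing (2.5) over the nodes of stage less than $t$ gives
$$\sum_{i\text{ of stage }t}\pi_iR_i[x_i]\le\gamma^2\|u\|^2. \tag{3.1}$$
If $u$ vanishes from stage $t$ on, the output from stage $t$ on has squared norm $\sum\pi_iQ_i[x_i]$, summed over stage $t$. Under the hypothesis of (a), the block of $K$ from the stages below $t$ to the remaining stages thus has norm at most $\gamma$.

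Bisect $\{0,\dots,2^\nu-1\}$ repeatedly. With each interval that is split, associate the block of $K$ from its lower half to its upper half. These blocks add up to $K$. The blocks of any one of the $\nu$ generations have orthogonal domains and orthogonal ranges, so their sum has norm at most $\gamma$. Therefore $\|K\|\le\nu\gamma$.

The other two bounds share an argument. In coordinates to be chosen, set
$$W_i=Q_i^{1/2},\qquad Y_i=\big(E_i\{A_{i_+}^*Q_{i_+}A_{i_+}\}\big)^{1/2},\qquad\theta=\max_i\operatorname{tr}W_i .$$
By (2.4) and Lemma 2(a), $Y_i\preceq W_i$ and $|C_ix|^2\le2\theta(W_i-Y_i)[x]$. Suppose that, for a constant $c$, all trajectories satisfy
$$E_i\{W_{i_+}[x_{i_+}]\}\le Y_i[x_i]+c|u_i|^2\quad\text{for all } i. \tag{3.2}$$
Multiplied by $\pi_i$ and summed, the left sides give $\sum_i\pi_iW_i[x_i]$, because $x_0=0$. Consequently
$$\|Ku\|^2\le2\theta\sum_i\pi_i(W_i-Y_i)[x_i]\le2\theta c\,\|u\|^2. \tag{3.3}$$
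It remains to establish (3.2) at the nonterminal nodes.

In (a), the case $\gamma=0$ is already settled, so scale the outputs to make $\gamma=1$. The kernel of $R_i$ is annihilated by $C_i$, and by (2.5) it is carried by $A_{i_+}$ into the kernel of $R_{i_+}$. Factor out these kernels and choose coordinates in which $R_i=\mathrm{Id}$. Then $Q_i\preceq\mathrm{Id}$ and $\theta\le\bar d$. Moreover, (2.5) says that
$$F:(x,u)\mapsto\big(\sqrt{\tau_{i_+}}\,(A_{i_+}x+B_{i_+}u)\big)_{i_+}$$
is a contraction.

Let $W$ be block diagonal with blocks $W_{i_+}$, and let $M=F^*W^2F$. Then $M\preceq\mathrm{Id}$ and $M_{11}=Y_i^2$. Since $(F^*WF)^2\preceq M$, we have $F^*WF\preceq M^{1/2}$. Lemma 2(b) now gives (3.2) with $c=2\bar d+1$. By (3.3), $\|K\|^2\le2\bar d(2\bar d+1)\le(2\bar d+\frac12)^2$.

In (b), choose coordinates in which $P_i=\mathrm{Id}$, so that $\theta=\max_i\sum_m\sigma_m(i)$. For each successor $j$ of $i$, the matrix $F=[A_j\ B_j]$ satisfies $FF^*=\mathrm{Id}$. Thus $X=F^*W_jF$ is the square root of $F^*Q_jF$, and
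$$\operatorname{tr}X_{11}+\|X_{22}\|\le\operatorname{tr}X\le\theta.$$
The matrix $Y^{(j)}=(A_j^*Q_jA_j)^{1/2}$ also has trace at most $\theta$, since $A_j$ is a contraction. Lemma 2(b) gives $W_j[x_j]\le Y^{(j)}[x_i]+2\theta|u_i|^2$. Finally,
$$(E_i\{Y^{(i_+)}\})^2\preceq E_i\{(Y^{(i_+)})^2\}=Y_i^2,$$
so $E_i\{Y^{(i_+)}\}\preceq Y_i$. Hence (3.2) holds with $c=2\theta$, and (3.3) gives $\|K\|\le2\theta$. □

Part (b) places no restriction on how the singular values vary from node to node, and its constant is sharp. On a single scenario with scalar data $A_i=\alpha\in(0,1)$ and $B_i=C_i=1$, we have $\sigma_1(i)\le1/(1-\alpha^2)$, while $\|K\|\to1/(1-\alpha)$ as $N\to\infty$.

## 4. Compression by a Backward Sweep

The new state at node $i$ will be a forecast of the outputs on $I(i)$, confined to a small subspace $\mathcal X_i\subset\mathcal S_i$. Write $s|_j$ for the restriction of an output to $I(j)$. The norm $\|\cdot\|_i$ is a multiple of $\|\cdot\|$ on $\mathcal S_i$, so orthogonality has the same meaning in both.

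Call a family of subspaces $\mathcal X_i$ *nested* if $\mathcal X_0=\{0\}$ and
$$\mathcal X_i\subset\mathcal Z_i:=\{s\in\mathcal S_i:\ s|_{i_+}\in\mathcal X_{i_+}\text{ for every successor }i_+\}.$$
Let $\mathcal N_i$ be the orthogonal complement of $\mathcal X_i$ in $\mathcal Z_i$. Let $\Pi_i$ and $\Delta_i$ be the orthogonal projections of $\mathcal S_0$ onto $\mathcal X_i$ and $\mathcal N_i$. Backward induction gives the orthogonal decomposition
$$\mathcal S_i=\mathcal X_i\oplus\bigoplus_{j\in I(i)}\mathcal N_j. \tag{4.1}$$

A nested family defines a *compressed system* with states $\hat x_i\in\mathcal X_i$, namely
$$\hat x_i=\hat x_{i_-}|_i+\Pi_iO_iB_iu_{i_-},$$
whose output at $i$ is the component of $\hat x_i$ at node $i$. The original and compressed operators are
$$Ku=\sum_{i\ne0}O_iB_iu_{i_-},\qquad\hat Ku=\sum_{i\ne0}\Pi_iO_iB_iu_{i_-}. \tag{4.2}$$
The vector $O_iB_iu_{i_-}$ is the response on $I(i)$ to the control $u_{i_-}$ alone. For a fixed nested family, $\hat K$ therefore depends only on $K$, and does so linearly.

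Now $O_jx_j$ is the sum of the vectors $(O_iB_iu_{i_-})|_j$ over the nodes $i\neq0$ with $j\in I(i)$. From (4.1) and (4.2) we get
$$(K-\hat K)u=\sum_{i\ne0}\ \sum_{j\in I(i)}\Delta_jO_iB_iu_{i_-}=\sum_{j\in I}\Delta_jO_jx_j .$$
The terms of the last sum are orthogonal. Hence $\|K-\hat K\|$ is the operator norm of the *residual system*, which has the original dynamics (2.1) and the outputs $\Delta_ix_i^{\rm out}$, where $x_i^{\rm out}=O_ix_i$, measured in $\|\cdot\|_i$. By (4.1), its Gramians are
$$\tilde Q_i[x]=\sum_{j\in I(i)}\|\Delta_jO_ix\|_i^2=\operatorname{dist}_i(O_ix,\mathcal X_i)^2, \tag{4.3}$$
where $\operatorname{dist}_i$ is distance in $\|\cdot\|_i$. It remains to choose the subspaces.

**Theorem 4** (backward sweep)**.** *For any storage function $R$ there is a nested family such that, for all $i$,*
$$\dim\mathcal X_i=n_+(Q_i-R_i),\qquad\tilde Q_i\preceq R_i,\qquad\tilde Q_i\preceq Q_i .$$

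**Proof.** The last inequality holds for any nested family, by (4.3). Suppose the subspaces have been chosen at the successors of $i$, so that $\mathcal Z_i$ is known. Let $Hx$ be the projection of $O_ix$ on $\mathcal Z_i$, and let $S=Q_i-H^*H$. By the induction hypothesis and (2.5) with $u=0$,
$$S[x]=\operatorname{dist}_i(O_ix,\mathcal Z_i)^2=E_i\{\tilde Q_{i_+}[A_{i_+}x]\}\le R_i[x].$$
Thus $H^*H$ and $R_i-S$ are both positive semidefinite, and their difference is $Q_i-R_i$.

Take a basis $\{b_m\}$ orthogonal for both forms. Let $J$ be the set of indices with $\|Hb_m\|_i^2>(R_i-S)[b_m]$, and define
$$\mathcal X_i=\operatorname{span}\{Hb_m:m\in J\}\subset\mathcal Z_i .$$
The vectors $Hb_m$ are mutually orthogonal, so $\dim\mathcal X_i=|J|=n_+(Q_i-R_i)$. For $x=\sum_m\alpha_mb_m$,
$$\tilde Q_i[x]=S[x]+\sum_{m\notin J}\alpha_m^2\|Hb_m\|_i^2\le S[x]+(R_i-S)[x]=R_i[x].$$
At the root the construction gives $\{0\}$, since $d_0=0$. □

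The sweep never has to form vectors indexed by a whole subtree. In orthonormal coordinates for the spaces $\mathcal X_{i_+}$, the matrix $H$ consists of $C_i$ stacked on the matrices $\sqrt{\tau_{i_+}}\,(\Pi_{i_+}O_{i_+})A_{i_+}$. The factors $\Pi_{i_+}O_{i_+}$ are passed back by the successors.

**Theorem 5** (dimensions and accuracy)**.**

(a) *For every $k$,*
$$\gamma(k)\le e(k)\le\min\{\nu,\ 2\bar d+\tfrac12\}\,\gamma(k).$$

(b) *Given $\sigma>0$, the sweep with $R_i=\sigma^2P_i^{-1}$ produces a system with one state component at node $i$ for each singular value $\sigma_m(i)>\sigma$, and*
$$\|K-\hat K\|\le\min\Big\{\nu\sigma,\ \ 2\max_{i\in I}\sum_m\min\{\sigma_m(i),\sigma\}\Big\}.$$

**Proof.** The residual system has the original dynamics, so it has the same storage functions and the same matrices $P_i$. For a storage function of level $\gamma$, Theorems 4 and 3(a) therefore give
$$\|K-\hat K\|\le\gamma\min\{\nu,\ 2\bar d+\tfrac12\}. \tag{4.4}$$
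With Theorem 2 this proves (a), and it gives the first bound in (b). The two inequalities for $\tilde Q_i$ show that the $m$th singular value of the residual system at node $i$ is at most $\min\{\sigma_m(i),\sigma\}$. The second bound then follows from Theorem 3(b). □

The order $\log N$ in (a) cannot be lowered uniformly over systems. On a single scenario take $(Ku)_i=\sum_{j<i}u_j/(i-j)$, with the past controls as the state, and let all $k_i=0$. Hilbert's inequality gives $\gamma(k)<4$. Testing $K$ on constant sequences gives $e(k)=\|K\|\ge\ln(N+1)-1$.

In this example the best error itself grows with $N$. The next theorem shows that, relative to the best error, the loss in the sweep does not grow with the horizon.

**Theorem 6** (comparison with the best system)**.** *Let the sweep be performed with a storage function of level $\gamma$, producing dimensions $r_i$. Then for every $k$,*
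$$\|K-\hat K\|\le(2\bar r+2\bar k+3)\,e(k)+(2\bar k+\tfrac12)\,\gamma .$$

**Proof.** By (4.4) we may assume $\gamma>0$. Let $K'$ be the operator of a system with dimensions at most $k_i$. Put $G=K-K'$ and take $\varepsilon>\|G\|$. Compress $K'$ and $G$ with the nested family that was built for $K$. By linearity,
$$K-\hat K=(K'-\hat K')+G-\hat G. \tag{4.5}$$
We estimate the first and last terms.

Let $\Gamma$ be the storage function of level $\varepsilon$ in (2.6). For all $x$ and $x'$,
$$\operatorname{dist}_i(O_i'x',\mathcal X_i)^2\le\big(\Gamma_i[x,x']^{1/2}+R_i[x]^{1/2}\big)^2\le(\varepsilon+\gamma)\Big(\frac{\Gamma_i[x,x']}{\varepsilon}+\frac{R_i[x]}{\gamma}\Big).$$
The right side is a storage function of level $\varepsilon+\gamma$ for the joint dynamics. By Lemma 1(b), its minimum over $x$ is one for the dynamics of $x'$. This minimum dominates the left side, which by (4.3) is the Gramian of the residual system of $K'$. That system has dimensions at most $\bar k$, so Theorem 3(a) gives
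$$\|K'-\hat K'\|\le(2\bar k+\tfrac12)(\varepsilon+\gamma). \tag{4.6}$$

To estimate $\hat G$ we pass to the dual controls. Let $G_iu_i\in\mathcal S_i$ be the response of $G$ to the control $u_i$ alone, and take the adjoint $G_i^*$ with respect to $\|\cdot\|_i$. Then $(G^*v)_i=G_i^*(v|_i)$. The bound $\|G^*\|\le\varepsilon$ therefore implies
$$\sum_{j\in I(i)}(\pi_j/\pi_i)\,|G_j^*(s|_j)|^2\le\varepsilon^2\|s\|_i^2\quad\text{for } s\in\mathcal S_i. \tag{4.7}$$
The response $G_iu_i$ vanishes at node $i$, so (4.2) can be written as $\hat Gu=\sum_i(\Pi_i+\Delta_i)G_iu_i$. Hence
$$(\hat G^*v)_i=G_i^*\xi_i+G_i^*w_i,\qquad\text{where } \xi_i=\Pi_iv,\quad w_i=\Delta_iv .$$
By (4.1), $\sum_i\pi_i\|w_i\|_i^2=\|v\|^2$. By (4.7), the family $\{G_i^*w_i\}$ thus has norm at most $\varepsilon\|v\|$.

Since $\xi_i+w_i$ is the projection of $v$ on $\mathcal Z_i$, we have
$$\xi_0=0,\qquad\xi_{i_+}=(\xi_i+w_i)|_{i_+}.$$
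So $\{G_i^*\xi_i\}$ is the output of a system with controls $w_i\in\mathcal N_i$ and states $\xi_i\in\mathcal X_i$. The orthogonality of $\mathcal X_i$ and $\mathcal N_i$ shows that the forms $\varepsilon^2\|\xi\|_i^2$ make up a storage function of level $\varepsilon$ for this system. By (4.7) they dominate its Gramians. Theorem 3(a) bounds the output by $(2\bar r+\frac12)\varepsilon\|v\|$, and we conclude that
$$\|\hat G\|\le(2\bar r+\tfrac32)\,\varepsilon .$$

Insert this bound and (4.6) into (4.5), and let $\varepsilon$ decrease to $e(k)$. □

On a single scenario, the explicit storage function of level $\gamma(k)$ can be used. The sweep then gives dimensions at most $k_i$ and error at most $\min\{\nu,\ 6\bar k+\frac72\}\,e(k)$.

## 5. Choice of the Storage Function

On a branching tree, the successors of a node share the allowance on the right side of (2.5). Dividing it among them in the best way is a combinatorial problem.

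**Theorem 7** (hardness of exact compression)**.** *It is NP-hard to decide whether $e(k)\le1$, even when $N=1$, the scenarios are equally likely, the matrices have entries in $\{0,1\}$, and $d_i=3$, $k_i=2$ at every terminal node.*

**Proof.** We reduce from graph 3-colorability. For each vertex $a$ introduce five scenarios $(a,1),\dots,(a,5)$, and let $n$ be the total number of scenarios. For distinct scenarios $i,j$ define $J_{ij}\subset\{1,2,3\}$ as follows:

- $J_{ij}=\{1,2,3\}$ if $i$ and $j$ belong to the same vertex and at least one has index 4 or 5;
- $J_{ij}=\{c\}$ if $i=(a,c)$ and $j=(b,c)$, where $c\le3$ and $ab$ is an edge;
- $J_{ij}=\emptyset$ otherwise.

Let $C_i=\mathrm{Id}$, and build matrices $B_i$ with three rows. For each pair $\{i,j\}$ and each $c\in J_{ij}$, create a component of $u_0$ with coefficient 1 in row $c$ of both $B_i$ and $B_j$, and 0 elsewhere. Then add components that occur in just one row, until every row has $n$ ones. This makes $B_iB_i^*=n\,\mathrm{Id}$, while $B_iB_j^*$ is diagonal with ones in the positions $J_{ij}$.

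A competing system replaces each $B_i$ by a matrix $B_i'$ of rank at most 2. If $w_i$ is a unit vector orthogonal to the range of $B_i'$, then $|(B_i-B_i')u_0|\ge|w_i\cdot B_iu_0|$, with equality for $B_i'=(\mathrm{Id}-w_iw_i^*)B_i$. Hence $e(k)^2$ is the minimum, over unit vectors $w_i\in\mathbb R^3$, of the largest eigenvalue of the Gram matrix of the vectors $B_i^*w_i/\sqrt n$. That matrix has unit diagonal. Therefore $e(k)\le1$ if and only if unit vectors exist with
$$\sum_{c\in J_{ij}}w_{ic}w_{jc}=0\quad\text{for all } i\ne j. \tag{5.1}$$

Condition (5.1) forces the first three vectors of a vertex to agree up to sign, because they are orthogonal to an orthonormal pair. It also forces these common vectors to have disjoint supports at adjacent vertices. Choosing a nonzero coordinate at each vertex gives a coloring. Conversely, given a coloring, use the coordinate vector of the color for the first three scenarios of each vertex, and the other two coordinate vectors for the last two. This satisfies (5.1). □

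For $N=1$, Theorem 5 gives $e(k)=\gamma(k)$, so finding a best storage function is NP-hard as well. A good one can be obtained from the following semidefinite program in $\rho\ge0$ and symmetric matrices $R_i,Z_i$:
$$(\mathcal R)\qquad\begin{array}{l}\text{minimize }\rho\ \text{ subject to (2.5) with }\gamma^2=\rho\text{ and, for all } i,\\[3pt] R_i\succeq Q_i^{1/2}(\mathrm{Id}-Z_i)Q_i^{1/2},\qquad0\preceq Z_i\preceq\mathrm{Id},\qquad\operatorname{tr}Z_i\le k_i .\end{array}$$

**Theorem 8** (nearly optimal compression)**.** *Problem $(\mathcal R)$ has an optimal solution $(\rho,R,Z)$, and $\rho\le e(k)^2$. Given integers $r_i\ge k_i$, let*
$$\lambda=\max_{i\in I}\frac{r_i+1}{r_i+1-k_i}.$$
*The sweep with the storage function $\lambda R$ produces a system with dimensions at most $r_i$ and*
$$\|K-\hat K\|\le\min\Big\{\sqrt\lambda\,\nu,\ \ 2\bar r+2\bar k+3+\sqrt\lambda\,(2\bar k+\tfrac12)\Big\}\,e(k).$$
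*For $r_i=k_i$ one has $\lambda=\bar k+1$. For $r_i=2k_i$ one has*
$$\|K-\hat K\|\le\min\{\sqrt2\,\nu,\ 9\bar k+4\}\,e(k).$$

**Proof.** The choice $Z_i=0$, $R_i=\rho P_i^{-1}$ is feasible for large $\rho$. All states are reachable, so (3.1) bounds the matrices $R_i$ when $\rho$ is bounded. The minimum is therefore attained.

Let $R$ be any storage function of level $\gamma$ with $n_+(Q_i-R_i)\le k_i$. At node $i$ take a basis $\{b_m\}$ orthogonal for $Q_i$ and $R_i$, and let $J=\{m:Q_i[b_m]>R_i[b_m]\}$. Let $Z_i$ be the orthogonal projection onto the span of the vectors $Q_i^{1/2}b_m$ with $m\in J$. Then $\operatorname{tr}Z_i\le k_i$, and for $x=\sum_m\alpha_mb_m$,
$$(\mathrm{Id}-Z_i)[Q_i^{1/2}x]=\sum_{m\notin J}\alpha_m^2Q_i[b_m]\le R_i[x].$$
Thus $(\gamma^2,R,Z)$ is feasible. By Theorem 2, the optimal value is at most $\gamma(k)^2\le e(k)^2$.

Now take an optimal solution. Let $Z_i'$ be the orthogonal projection onto the span of eigenvectors for the $\min\{r_i,d_i\}$ largest eigenvalues of $Z_i$. The remaining eigenvalues are at most $k_i/(r_i+1)$, so $\lambda(\mathrm{Id}-Z_i)\succeq\mathrm{Id}-Z_i'$. It follows that
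$$Q_i-\lambda R_i\preceq Q_i^{1/2}Z_i'Q_i^{1/2},$$
and hence $n_+(Q_i-\lambda R_i)\le r_i$. The storage function $\lambda R$ has level $\sqrt{\lambda\rho}\le\sqrt\lambda\,e(k)$. The two bounds now follow from (4.4) and Theorem 6.

For $r_i=2k_i$ we have $\lambda<2$, and $6\bar k+3+\sqrt2\,(2\bar k+\frac12)\le9\bar k+4$. □

The compression is computed without reference to the costs, so it needs to be done only once for all problems that share the dynamics. The compressed problem is again in the format of [3], and it is piecewise linear-quadratic whenever the original is. Its optimality conditions decompose into subproblems of the same form at the same nodes, with at most $r_i$ states entering node $i$ and at most $r_i$ prices returning from it. Whether a convex program can achieve an absolute constant in place of the factor $\min\{\sqrt2\,\nu,\ 9\bar k+4\}$, with dimensions still proportional to $k_i$, is left open.
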